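# A Short Proof of the Last-Step Theorem for Powerful Testing with FWER Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the last-step theorem of Karmakar, Heller and Rosset, which identifies the best test of the complete null in a closed testing procedure whose other local tests are fixed. Their test rejects when a score exceeds its null quantile. We compare it with the test that also rejects at equality. One pointwise inequality shows that no valid competitor beats the second test, and a count of roots shows that the two tests almost surely yield the same discoveries. The proof needs no case distinction and no calculation of the exact size. It also uses weaker assumptions on the power objective than the original statement.

## 1 Introduction

A procedure for testing $K$ hypotheses controls the family-wise error rate (FWER) at level $\alpha$ if its chance of making a false rejection never exceeds $\alpha$, whichever hypotheses are true. Many procedures meet this requirement. It is natural to choose among them by their expected number of true discoveries, in the spirit of Neyman and Pearson (1933).

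Closed testing (Marcus et al., 1976) turns this choice into the design of one local test for each intersection of hypotheses. Bittman et al. (2009) and Romano et al. (2011) showed that these tests should not be designed in isolation, since rejecting an intersection may use up error probability without producing a discovery. Rosset et al. (2022) characterized optimal procedures by duality, and Dubey and Huo (2026) gave an algorithm for the dual problem with general $K$. For $K=2$, Heller et al. (2023) found the optimal monotone procedure by thresholding a score. Li and Dong (2026) study a related minimax-regret problem for two Gaussian statistics.

Karmakar, Heller and Rosset (2025), henceforth KHR, extended the score construction to every $K$. Their Theorem 3.1 says that, given all the other local tests, thresholding the score is the optimal test of the complete null, and that it preserves monotonicity. Their bottom-up procedures are obtained by applying this *last step* repeatedly. We know of two earlier proofs: theirs, and the argument for $K=2$ in Heller et al. (2023, Theorems 3.1 and 3.2 of the arXiv version). Both rely on calibrating the test to size exactly $\alpha$. KHR do this for positive thresholds and treat a zero threshold separately. Heller et al. state without proof that the size is continuous in the threshold, and refer to the Neyman–Pearson argument for optimality.

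In this work we prove the full theorem without that calibration, by examining ties one discovery at a time. In § 2 we set out the assumptions. In § 3 we state the theorem and compare the proofs, and § 4 contains a discussion. The complete proof is in § S1. An example in § S2 shows that the strictness in our assumption cannot simply be dropped.

### 1.1 Closed testing: a brief review

Let $H_{01},\ldots,H_{0K}$ be the elementary null hypotheses, with $p$-value vector $\mathbf p\in Q=[0,1]^K$. Fix $K\ge2$ and $\alpha\in(0,1)$, and write $[K]=\{1,\ldots,K\}$. All functions of $\mathbf p$ are measurable. A *policy* is a map $D:Q\to\{0,1\}^K$, where $D_k=1$ means that $H_{0k}$ is rejected.

For nonempty $\mathcal I\subseteq[K]$, a level $\alpha$ *local test* $\phi_{\mathcal I}:Q\to\{0,1\}$ equals one with probability at most $\alpha$ whenever all $H_{0i}$, $i\in\mathcal I$, are true. A suite of such tests defines the level $\alpha$ *closed testing* (CT) procedure

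$$
D_k=\prod_{\mathcal I\ni k}\phi_{\mathcal I},\qquad k\in[K].
$$

This procedure controls the FWER, because a false rejection forces $\phi_{\mathcal I}=1$ for the set $\mathcal I$ of true nulls. The intersection with $\mathcal I=[K]$ is the *complete null*.

**Definition 1 (Monotonicity).** A local test is *monotone* if it is non-increasing in each coordinate of $\mathbf p$. A policy is monotone if each $D_k$ has this property.

## 2 Setting, assumptions and power objectives

Throughout, $\mathbb P$ and $\mathbb E$ refer to the complete null.

**Assumption 1.** Under the complete null, $p_1,\ldots,p_K$ are independent and uniform.

This is part of Assumption 1 of KHR. Their further conditions, such as the existence of extreme alternatives, are not needed.

As in KHR, a *power objective* is specified by coefficients $a_k:Q\to[0,\infty)$, through

$$
\Pi(D)=\int_Q\sum_{k=1}^K a_k(\mathbf p)D_k(\mathbf p)\,d\mathbf p=\mathbb E\sum_{k=1}^K a_kD_k .
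$$

**Assumption 2.** Each $a_k$ is non-increasing in every coordinate, and strictly decreasing in its own coordinate $p_k$.

Assumption 3 of KHR requires continuity and strict decrease in every coordinate, so it implies Assumption 2.

For a density $g$ of the non-null $p$-values, KHR consider three objectives.

**Average power:** $a_k(\mathbf p)=\prod_{j}g(p_j)$.

**Single power:** $a_k(\mathbf p)=g(p_k)/K$.

**Two-group power:** $a_k(\mathbf p)=2^{-K}g(p_k)\prod_{j\ne k}\bigl(1+g(p_j)\bigr)$.

**Remark 1 (Scope of Assumption 2).** The theorem and its proof hold verbatim with $Q=(0,1)^K$. This accommodates densities that are unbounded at zero, as in the one-sided normal means problem. If $g$ is strictly decreasing on $(0,1)$, then it is positive there. Each coefficient above is then $g(p_k)$ times a positive non-increasing function of the other coordinates, so all three objectives satisfy Assumption 2 on the open cube. Single power does not satisfy the assumption of KHR as written, since its $a_k$ is constant in $p_j$ for $j\neq k$, although their argument can be adapted to it.

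## 3 The optimal "last step"

Let $(\phi_{\mathcal I})_{\mathcal I\subseteq[K]}$ be the local tests of a level $\alpha$ CT procedure $D$. They need not be monotone, symmetric or consonant. Following KHR, define

$$
\psi_k=\prod_{\mathcal I\ni k,\ \mathcal I\subsetneq[K]}\phi_{\mathcal I},
\qquad
s=\sum_{k=1}^K a_k\psi_k .
$$

Thus $\psi_k=1$ when $H_{0k}$ has passed all its tests other than that of the complete null. The *score* $s$ is the gain from rejecting the complete null. Let

$$
t=\min\{u\in\mathbb R:\ \mathbb P(s>u)\le\alpha\} \tag{1}
$$

be the $(1-\alpha)$-quantile of $s$. The minimum exists because distribution functions are right-continuous, and $t\ge0$ because $s\ge0$. The last-step test and its policy are

$$
\tilde\phi_{[K]}=\mathbb I(s>t),\qquad \tilde D_k=\psi_k\,\mathbb I(s>t).
$$

By (1), $\tilde D$ is again a level $\alpha$ CT procedure.

We say that a policy $D'$ is *based on* the tests $\{\phi_{\mathcal I}:\mathcal I\subsetneq[K]\}$ if

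$$
D'_k\le\psi_k\ \text{ for all }k,\qquad\text{and}\qquad \mathbb E\max_k D'_k\le\alpha . \tag{2}
$$

This class contains every CT procedure that combines these tests with a level $\alpha$ test of the complete null. In particular, it contains $D$ and $\tilde D$. The following is Theorem 3.1 of KHR under our weaker assumptions; see § S1 for the proof.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold.*

1. *Every policy $D'$ based on $\{\phi_{\mathcal I}:\mathcal I\subsetneq[K]\}$ satisfies $\Pi(D')\le\Pi(\tilde D)$. In particular, $\Pi(D)\le\Pi(\tilde D)$.*
2. *If the tests $\phi_{\mathcal I}$, $\mathcal I\subsetneq[K]$, are monotone, then so are $\tilde\phi_{[K]}$ and $\tilde D$.*

### 3.1 Structure of the proof and relation to earlier arguments

The proof of Part 1 in KHR (their § S1.3) has three stages.

- The case $t=0$ is settled separately.
- For $t>0$, the test is shown to have size exactly $\alpha$. This uses the one-sided limits of $u\mapsto\mathbb P(s>u)$ and a partition of the cube by the values of $(\psi_1,\ldots,\psi_K)$. It also uses the non-atomicity of partial sums of the $a_k$, which is stated as a consequence of their assumption but not derived.
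- The power difference is bounded by splitting it over the two regions where the tests disagree.

We work instead with the auxiliary policy

$$
\hat D_k=\psi_k\,\mathbb I(s\ge t),
$$

and show that $\Pi(D')\le\Pi(\hat D)=\Pi(\tilde D)$. The inequality holds for arbitrary nonnegative coefficients, and follows by integrating one pointwise bound.

For the equality, we do not try to show that $\{s=t\}$ is a null event. That can fail at $t=0$, which is why the earlier proof needs two cases. A tie affects the decision on $H_{0k}$ only on the smaller event $\{s=t,\ \psi_k=1\}$, and this event is null for every $t$. On it, $a_k$ is a summand of the score, so it suffices to vary $p_k$. This also explains why strict decrease in one coordinate is enough.

The individual tools are not new. The pointwise bound is the Lagrangian form of the Neyman–Pearson argument, and it also underlies the formula for conditional value-at-risk of Rockafellar and Uryasev (2002). Passing from the score to partial sums of the $a_k$ is an idea of KHR, and our Part 2 is essentially their argument. Rosset et al. (2022) also rule out ties almost everywhere, through a non-redundancy assumption. Counting ties along lines is a standard device; for a recent use in multiple testing, see Ghosh and Chakrabarti (2026).

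## 4 Summary and discussion

The definition of a quantile makes the rule $s>t$ valid, and makes the rule $s\ge t$ at least as powerful as any valid competitor. The last-step theorem follows because the two rules almost surely make the same discoveries. Our contribution is this shorter route to the result of KHR. Beyond basic properties of probabilities and integrals, it uses only Fubini's theorem.

The bottom-up construction applies the last step to each subset of hypotheses, with a projected objective. For the three objectives of § 2, the projections are the same objectives in fewer coordinates, up to positive constants. By Remark 1, the proof therefore covers every level of that construction when $g$ is strictly decreasing. Optimality at each level is relative to the tests below it. The resulting procedure need not be globally optimal, as KHR point out.

# Supplementary material

## S1 Proof of Theorem 3.1

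**Part 1.** Put $\hat D_k=\psi_k\,\mathbb I(s\ge t)$ and $x_+=\max(x,0)$. Let $D'$ satisfy (2), and put $\varphi=\max_kD'_k$. Since $D'_k\le\psi_k\varphi$, at every point

$$
\sum_k a_kD'_k\ \le\ s\varphi\ \le\ (s-t)_++t\varphi .
$$

The minimality of $t$ in (1) gives $\mathbb P(s\ge t)=\lim_{u\uparrow t}\mathbb P(s>u)\ge\alpha\ge\mathbb E\varphi$. As $t\ge0$, taking expectations yields

$$
\Pi(D')\ \le\ \mathbb E(s-t)_++t\,\mathbb P(s\ge t)\ =\ \mathbb E\bigl[s\,\mathbb I(s\ge t)\bigr]\ =\ \Pi(\hat D).
$$

Now fix $k$ and all coordinates other than $p_k$. If $\hat D_k(\mathbf p)\ne\tilde D_k(\mathbf p)$, then $\psi_k(\mathbf p)=1$ and $s(\mathbf p)=t$. Hence $p_k$ solves one of the finitely many equations

$$
\sum_{j\in\mathcal J}a_j(\mathbf p)=t,\qquad k\in\mathcal J\subseteq[K].
$$

By Assumption 2, each left side is strictly decreasing in $p_k$, so each equation has at most one root. Thus $\hat D_k$ and $\tilde D_k$ differ for only finitely many values of $p_k$. By Assumption 1 and Fubini's theorem they agree almost surely, and so $\Pi(\hat D)=\Pi(\tilde D)$.

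**Part 2.** Sums and products of nonnegative non-increasing functions are non-increasing. Hence each $\psi_k$ and the score $s$ are non-increasing in every coordinate, and so are $\mathbb I(s>t)$ and $\psi_k\,\mathbb I(s>t)$. $\qquad\blacksquare$

## S2 A counterexample without strict decrease

Part 1 can fail if the coefficients are only continuous and non-increasing. Take $K=2$, $a_1=a_2=1$ and $\phi_{\{k\}}=\mathbb I(p_k\le\alpha)$. Then $s$ counts the $p$-values that are at most $\alpha$, and

$$
\mathbb P(s\ge1)=2\alpha-\alpha^2>\alpha>\alpha^2=\mathbb P(s>1).
$$

Therefore $t=1$ and $\Pi(\tilde D)=2\alpha^2$. Testing the complete null by $\mathbb I(p_1\le\alpha)$ instead gives a level $\alpha$ CT procedure with the larger power $\alpha+\alpha^2$.
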